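\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Haus}{\mathcal{H}^{d-1}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{When Does Denoising Flip a Token?\\
A Dimension-Free Tube Law at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Add Gaussian noise of scale $s$ to a latent, take the posterior mean, and decode it with an argmax readout. Wang (2026) showed that, for a smooth latent density and $s\downarrow0$, the probability $M_s$ of flipping the token is proportional to the latent mass $T_s$ within distance $s$ of the decision boundary. We prove this tube law at every noise level, with absolute constants:
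\[
T_s/28-s^2J/2\;\le\;M_s\;\le\;32\,T_s+8s^2J .
\]
Here $J$ is the Fisher information of the latent along the readout normals. The dimension and the vocabulary size are arbitrary, and the lower bound holds for every sampler, including stochastic ones. The upper bound rests on an inequality that needs no assumption on the latent law: taking the posterior mean multiplies the token error of the noisy latent by at most $8$. For two tokens the best factor is $2$.
We also determine the exact small-noise constant for a whole $K$-step Euler sampler, for a class of laws containing every density of bounded variation. The constant depends neither on $K$ nor on the schedule. Where the density jumps between two positive values it exceeds the Bayes constant, by a factor whose supremum is $2$.
Finally, the distribution-free inequality fails in high dimension for every schedule with two or more steps.
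\end{abstract}

\section{Introduction}

A continuous text generator ends by converting a latent vector into tokens. The conversion is discontinuous, so a small denoising error can change the output. Wang~\cite{wang} quantified this effect for the last step of a flow sampler, which returns a posterior mean. The main theorem of that paper (its Theorem~3) bounds the flip probability below by the Bayes error and gives the expansion
\begin{equation}\label{eq:wang}
M_s=\sqrt{2/\pi}\;s\int_F\rho\,d\Haus+o(s)\;\asymp\;T_s\qquad(s\downarrow0),
\end{equation}
where $F$ is the decision boundary and $\rho$ is the latent density. It assumes that $\rho$ is $C^2$ near $F$, with integrable normal derivatives and with $O(r^2)$ mass within distance $r$ of the triple junctions.

\paragraph{What the expansion leaves open.}
The remainder in \eqref{eq:wang} depends on the law and the readout in an unspecified way. The expansion therefore gives no bound at a given $s$, while the experiments in~\cite{wang} use $s\approx2.6$--$5.2$ in dimension $512$. A union bound over the facets of a cell gives a finite-noise upper bound for decoding the \emph{noisy} latent, but it widens the tube by a factor $\sqrt{\log V}$ for $V$ tokens. It also does not control the posterior mean, which a little distant mass can pull out of the correct cell. Finally, \eqref{eq:wang} concerns one step, and requires the two tokens at a facet to have equal densities there.

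\paragraph{Main results.}
\emph{(1) The tube law at every noise level.}
Theorem~\ref{thm:main} proves $M_s\asymp T_s$ with absolute constants and an explicit remainder of order $s^2$, using one weak derivative of $\rho$. Its main ingredient holds for every probability law: $M_s$ is at most $8$ times the error of decoding the noisy latent directly.

\emph{(2) The exact constant for $K$ steps.}
Theorem~\ref{thm:exact} replaces smoothness by the existence of one-sided traces, drops the junction hypothesis, and treats the whole Euler sampler uniformly over schedules. Expansion \eqref{eq:wang} is the case of one step and equal traces. Unequal traces give a different constant.

\emph{(3) A limit on uniformity.}
Proposition~\ref{prop:two} shows that, for every schedule with $K\ge2$, the sampler can flip almost every token in high dimension even though the tube is empty.

\paragraph{Scope.}
Denoisers are exact and readouts are affine. As in~\cite{wang}, a flip is measured against the token of the clean latent.

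\paragraph{Related work.}
The problem, the tube picture and the decomposition into active facets are due to Wang~\cite{wang}. An appendix of that paper remarks that non-smooth densities may change the constant, and that the mean and MAP rules may then differ. It also gives a conditional formula for approximate denoisers, in terms of residual limits that are assumed to exist. Theorem~\ref{thm:exact} proves convergence of the flip rate and computes the limit.

The link between small-time heat flow and perimeter is classical~\cite{ledoux,mppp}. Brosse and Dalalyan~\cite{brosse} expand smoothed densities and scores near the boundary of a support, and Barletta, Dytso and Shamai~\cite{barletta} study small-noise limits of the estimation error. Du and Ma~\cite{du} give a margin bound for text decoders through the norm of the noise, which depends on the dimension. Ashiq et al.~\cite{ashiq} compare how often deterministic and stochastic samplers end between modes. We know of no earlier distribution-free bound like Theorem~\ref{thm:main}(i). Standard tools are credited where they are used.

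\section{Setup and Definitions}

\paragraph{Readout and margin.}
Let $D(z)=\argmax_{1\le i\le V}(w_i\cdot z+c_i)$ on $\R^d$, with $V\ge2$, distinct rows $w_i$ and a fixed rule for ties. Let $\Omega_i$ be the closed cell on which logit $i$ is maximal. Tokens whose cells have empty interior are discarded. Put
\[
n_{ij}=\frac{w_i-w_j}{|w_i-w_j|},\qquad
\delta_{ij}(z)=\frac{(w_i-w_j)\cdot z+c_i-c_j}{|w_i-w_j|},\qquad
F_{ij}=\Omega_i\cap\Omega_j .
\]
Write $i\sim j$ if $F_{ij}$ has dimension $d-1$. Then $\Omega_i=\{\delta_{ij}\ge0\text{ for all }j\sim i\}$. The decision boundary is $F=\bigcup_{i\sim j}F_{ij}$. The margin is $\delta(z)=\operatorname{dist}(z,F)$, which equals $\min_{j\sim i}\delta_{ij}(z)$ on $\Omega_i$.

\paragraph{Noise and error rates.}
Let $X\sim\mu$, $Y=D(X)$ and $Z_s=X+sG$, with $G$ an independent standard Gaussian vector. We write $\varphi$ for the standard Gaussian density in any dimension and $\Phi$ for the normal distribution function. The posterior mean
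\[
m_s(z)=\frac{\int x\,e^{-|z-x|^2/2s^2}\,d\mu(x)}{\int e^{-|z-x|^2/2s^2}\,d\mu(x)}
\]
is defined for every $\mu$. We compare four quantities:
\begin{align*}
M_s&=\Prob\big(D(m_s(Z_s))\ne Y\big)&&\text{(posterior-mean flip rate)},\\
N_s&=\Prob\big(D(Z_s)\ne Y\big)&&\text{(flip rate without denoising)},\\
B_s&=\E\big[1-\max\nolimits_i\Prob(Y=i\mid Z_s)\big]&&\text{(Bayes error)},\\
T_s&=\Prob\big(\delta(X)\le s\big)&&\text{(tube mass)}.
\end{align*}
Any token computed from $Z_s$ and independent randomness differs from $Y$ with probability at least $B_s$. In particular $B_s\le M_s$.

\paragraph{Euler sampler.}
For a schedule $s=\sigma_0>\sigma_1>\dots>\sigma_K=0$, set $z_0=Z_s$ and
\begin{equation}\label{eq:euler}
z_{k+1}=\frac{\sigma_{k+1}}{\sigma_k}\,z_k+\Big(1-\frac{\sigma_{k+1}}{\sigma_k}\Big)m_{\sigma_k}(z_k),
\qquad \widehat Y=D(z_K).
\end{equation}
This is DDIM~\cite{ddim}. It is also the Euler scheme for the flow interpolant $U_t=tX+(1-t)s_0G$, written in the variable $U_t/t$. The case $K=1$ is the posterior-mean step.

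\begin{definition}[normal Fisher information]
Let $|v|_W=\max_{i\sim j}|n_{ij}\cdot v|$. For $0\le f\in W^{1,1}(\R^d)$ put $J(f)=\int_{\{f>0\}}|\nabla f|_W^2/f$. Set $J=J(\rho)$ if $\mu$ has a density $\rho\in W^{1,1}$, and $J=\infty$ otherwise.
\end{definition}

\section{The Tube Law at Every Noise Level}

\begin{theorem}[dimension-free tube law]\label{thm:main}
The following hold for all $d$, all $V$, all readouts and all $s>0$.
\begin{enumerate}
\item[\textup{(i)}] \textbf{Distribution-free bound.} For every probability law $\mu$,
\[
M_s\le 8N_s .
\]
If $V=2$ then $M_s\le2N_s$, and the factor $2$ cannot be lowered.
\item[\textup{(ii)}] \textbf{Lower bound for all samplers.} If $J<\infty$, then $B_s\ge\frac14N_s-\frac\pi8s^2J$.
\item[\textup{(iii)}] \textbf{Reduction to the margin.} If $J<\infty$, then $\frac17T_s\le N_s\le4T_s+s^2J$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:main}
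\boxed{\;\tfrac1{28}T_s-\tfrac12s^2J\;\le\;B_s\;\le\;M_s\;\le\;32\,T_s+8s^2J.\;}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:main})]
\emph{(i)} The Jacobian of $m_s$ is positive semidefinite, so $(\nabla g)\circ m_s$ has nonnegative divergence for every convex $g$. We build $g$ from the gauge of a cell centered at the clean latent, and integrate by parts against the posterior probability of lying elsewhere. The gauge divides each facet normal by the distance to that facet. This handles all facets at once and avoids a union bound.

\emph{(ii)} Where the Bayes rule disagrees with $D(z)$, it chooses a cell that a hyperplane separates from $z$. Stein's identity shows that such a cell has posterior mass at most $1/2$, up to a score term.

\emph{(iii)} Cut off the density inside each cell over a layer of width $s$. The Fisher information of the resulting function limits how much of its mass the heat flow carries out of the cell.
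\end{proof}

\paragraph{Size of the remainder.}
Whenever $s^2J\le T_s/56$, \eqref{eq:main} gives $T_s/56\le M_s\le33\,T_s$. The quantity $J$ involves only one directional derivative at each point, so it need not grow with $d$. For example, let $X=X_0+\tau G'$, with $X_0$ arbitrary and $G'$ an independent standard Gaussian. Then $\nabla\log\rho(X)=-\E[G'\mid X]/\tau$, and $\Prob(|G'|_W^2>t)\le\binom V2e^{-t/2}$. Hence
\[
J\le\tau^{-2}\,\E|G'|_W^2\le\tau^{-2}(4\log V+1).
\]

\paragraph{Sequences.}
Decoding $S$ positions separately is one affine readout with $V^S$ cells. Theorem~\ref{thm:main} therefore also bounds the probability that any token in a sequence flips, with the same constants.

\paragraph{Some remainder is necessary on each side.}
If $\mu$ has a smooth density supported in one cell, then $M_s=0$, although $T_s$ may be positive. In the other direction, take $w_i=e_i$, $c_i=0$, and $X=\sqrt{\log V}\,e_Y$ with $Y$ uniform. Then $T_1=0$ for large $V$. The Bayes rule is $D(Z_1)$, and the largest noise coordinate is $(1+o(1))\sqrt{2\log V}$ in probability, so $B_1\to1$.

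\section{The Exact Constant for Few-Step Samplers}

We now fix $\mu$ and the readout and let $s\downarrow0$.

\begin{definition}[traces]
The law $\mu$ \emph{has traces} $\rho^\pm:F\to[0,\infty)$ if:
\begin{enumerate}
\item[(T1)] for each facet $F_{ij}$ with $i<j$ and $\Haus$-a.e.\ $x\in F_{ij}$, the measures $s^{-d}\mu(x+s\,\cdot)$ converge vaguely to the measure with density $\rho^+(x)$ on $\{n_{ij}\cdot u>0\}$ and $\rho^-(x)$ on $\{n_{ij}\cdot u<0\}$;
\item[(T2)] $\limsup_{r\downarrow0}T_r/r\le H:=\int_F(\rho^++\rho^-)\,d\Haus<\infty$.
\end{enumerate}
\end{definition}

The laws of~\cite[Theorem~3]{wang} have traces $\rho^\pm=\rho$: continuity gives (T1), and (T2) is equation (C.25) there. Every density in $BV(\R^d)$ has traces as well (Appendix~\ref{app:bv}).

Let $L(t)=t\Phi(t)+\varphi(t)=\int_{-\infty}^t\Phi$. For $a,b>0$, let $t_*$ be the unique solution of $aL(t_*)=bL(-t_*)$, and define
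\begin{gather*}
\Psi(a,b)=2aL(t_*),\qquad
\Psi_{\rm B}(a,b)=(a+b)\,\varphi\Big(\Phi^{-1}\Big(\frac{b}{a+b}\Big)\Big),\\
\Psi_{\rm post}(a,b)=\int_\R\frac{2ab\,\Phi(t)\Phi(-t)}{a\Phi(t)+b\Phi(-t)}\,dt .
\end{gather*}
All three functions are symmetric. We set them to $0$ when $ab=0$.

\begin{theorem}[$K$-step tube law without smoothness]\label{thm:exact}
Suppose that $\mu$ has traces, and fix $K\ge1$.
\begin{enumerate}
\item[\textup{(i)}] \textbf{Euler sampler.} Uniformly over $K$-step schedules starting at $s$, for all $i\ne j$,
\[
\Prob(Y=i,\ \widehat Y=j)=\frac s2\int_{F_{ij}}\Psi(\rho^+,\rho^-)\,d\Haus+o(s).
\]
Hence
\begin{equation}\label{eq:exact}
\Prob(\widehat Y\ne Y)=s\int_F\Psi(\rho^+,\rho^-)\,d\Haus+o(s),
\end{equation}
while the total variation distance between the laws of $\widehat Y$ and $Y$ is $o(s)$.
\item[\textup{(ii)}] \textbf{Bayes rule and posterior sampling.} The Bayes error satisfies \eqref{eq:exact} with $\Psi_{\rm B}$ in place of $\Psi$. The flip rate of an exact draw from the posterior satisfies it with $\Psi_{\rm post}$.
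\item[\textup{(iii)}] \textbf{Comparison.} For $a,b>0$ we have $\Psi_{\rm B}\le\Psi<\Psi_{\rm post}<2\Psi_{\rm B}$. The first inequality is an equality if and only if $a=b$, and then $\Psi=\sqrt{2/\pi}\,a$ and $\Psi_{\rm post}=\sqrt2\,\Psi$. As $b/a\to0$, $\Psi/\Psi_{\rm B}\to2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:exact})]
After rescaling by $s$ at a typical boundary point, the prior becomes a step function. At noise level $\theta$ its posterior mean lies on the boundary exactly when the normal coordinate of the input is $\theta t_*$. Euler steps preserve the line $t=\theta t_*$ and each of its sides, so every schedule makes the same decision. Fatou's lemma, applied to an event and to its complement, assembles these local limits. A covering argument shows that flips from outside the tube are negligible.
\end{proof}

\paragraph{Flips and token frequencies.}
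At a jump, the posterior mean makes more errors than the Bayes rule, but its errors across each facet balance. The first-order flips therefore leave the token distribution unchanged. An exact reverse SDE, which draws from the posterior, has a strictly larger flip constant whenever the constant in \eqref{eq:exact} is positive. So the advantage of stochastic samplers observed in~\cite{wang} is not explained by a smaller first-order flip rate for exact denoisers.

\section{Two Steps in High Dimension}

Theorem~\ref{thm:main}(i) is uniform over laws and dimensions, and Theorem~\ref{thm:exact} allows several steps. These two features cannot be combined.

\begin{proposition}[failure with an empty tube]\label{prop:two}
Fix $K\ge2$, a schedule $1=\sigma_0>\dots>\sigma_K=0$ and $\eps\in(0,1/2)$. In sufficiently high dimension there are a two-token readout and a law with
\[
T_1=0,\qquad N_1\le\eps,\qquad\Prob(Y=2)=\eps,\qquad\Prob(\widehat Y=2)\ge1-2\eps .
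\]
\end{proposition}

The example uses the known loss of variance of the Euler scheme on Gaussian data; see~\cite{hurault} for the Gaussian discretization error. Carlini et al.~\cite{carlini} observed empirically that iterated denoising preserves image labels less well than one step.

\begin{proof}
Choose $a>1$ with $\Phi(-a)\le\eps$. Since $0<\sigma_1<1$, we can choose $v\in(0,1)$ with $\omega_1:=(1+\sigma_1)^2/2<v+\sigma_1^2$. On $\R\times\R^d$ let $X=(a,G')$ with probability $1-\eps$, and $X=(-a,\sqrt v\,G')$ otherwise, where $G'$ is standard Gaussian. Decode token $1$ if the first coordinate is positive and token $2$ otherwise. The first three claims are immediate.

Condition on $Y=1$ and let $d\to\infty$; limits are in probability. The first coordinate of each iterate is bounded by $a+|G_1|$. Let $z_k'$ denote the other coordinates, and suppose $|z_k'|^2/d\to\omega_k>0$. A component with noisy variance $\xi$ has log-likelihood $-\frac d2(\log(2\pi\xi)+\omega_k/\xi+o(1))$ at $z_k$. The leading term is strictly increasing for $\xi<\omega_k$ and strictly decreasing for $\xi>\omega_k$.

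At $k=0$ we have $\omega_0=2$, so the posterior weight of the first component tends to $1$. The step multiplies $z_0'$ by $(1+\sigma_1)/2+o(1)$, which gives the value $\omega_1$ above. Whenever $\omega_k<v+\sigma_k^2$, the weight of the second component tends to $1$. Then, by Cauchy--Schwarz,
\[
\omega_{k+1}=\omega_k\Big(\frac{v+\sigma_k\sigma_{k+1}}{v+\sigma_k^2}\Big)^2
\le\omega_k\,\frac{v+\sigma_{k+1}^2}{v+\sigma_k^2}<v+\sigma_{k+1}^2 .
\]
By induction the second component dominates at step $K-1\ge1$. The first coordinate of $z_K$ therefore tends to $-a$, and $\Prob(\widehat Y=2\mid Y=1)\to1$.
\end{proof}

\section{Discussion and Limitations}

For one posterior-mean step, the margin distribution determines the flip rate at every noise level, up to absolute constants and the remainder $s^2J$. For several steps the boundary still determines the small-noise limit. In high dimension, however, the iterates can leave the typical set of the noisy data and fail for reasons unrelated to the margin.

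\paragraph{Limitations.}
Apart from the factor $2$ for two tokens, the constants of Theorem~\ref{thm:main} are not claimed to be optimal. Inequality \eqref{eq:main} is informative only when $s^2J$ is small, and we have not estimated $J$ on trained models. Theorem~\ref{thm:exact} keeps $K$ fixed and gives no rate for its remainder. Learned denoisers and nonlinear readouts are not treated.

\appendix

\section{Proof of Theorem~\ref{thm:main}: the dimension-free tube law}\label{app:main}

In the first two subsections we rescale to $s=1$ and drop the subscript $s$.

\subsection{The distribution-free bound}

The map $m$ is smooth, and its Jacobian is the posterior covariance $\operatorname{Cov}(X\mid Z=z)$~\cite{hn}. It grows at most linearly, because Jensen's inequality gives
\[
e^{|m(z)-z|^2/2}\le\E\big[e^{|X-z|^2/2}\,\big|\,Z=z\big]=\Big(\int e^{-|x-z|^2/2}\,d\mu(x)\Big)^{-1}\le2e^{(|z|+R)^2/2}
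\]
whenever $\Prob(|X|\le R)\ge1/2$.

\begin{lemma}[monotone integration by parts]\label{lem:ibp}
Let $(\ell_j)$ be finitely many affine functions. Let $h(y)$ be the average of $\nabla\ell_j$ over the indices that maximize $\ell_j(y)$. If $f\ge0$ is $C^1$ with $f,\nabla f\in L^1$, then
\[
\int h(m(z))\cdot\nabla f(z)\,dz\le0 .
\]
\end{lemma}

\begin{proof}
The function $g_p=p^{-1}\log\sum_je^{p\ell_j}$ is smooth and convex. Its gradient is bounded uniformly in $p$ and tends to $h$ pointwise as $p\to\infty$. The divergence of $(\nabla g_p)\circ m$ is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Hence $\int\nabla g_p(m)\cdot\nabla(\chi f)\le0$ for every $0\le\chi\in C_c^\infty$. Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and then let $p\to\infty$, using dominated convergence both times.
\end{proof}

Put $N(x)=\Prob(D(x+G)\ne D(x))$, so that $N=\E N(X)$. Crossing the hyperplane of the nearest facet changes the token, so
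\begin{equation}\label{eq:nearest}
N(x)\ge\Phi(-\delta(x)).
\end{equation}
Define
\[
S_i=\{x:D(x)=i,\ N(x)\le2/5\},\qquad q_i(z)=\Prob(X\in S_i\mid Z=z).
\]
Since $\Phi(-1/4)>2/5$, we have $\delta>1/4$ on $S_i$.

\begin{lemma}[one cell]\label{lem:cell}
For every $i$,
\[
\Prob\big(X\in S_i,\ D(m(Z))\ne i\big)\le2\,\E\big[q_i(Z)(1-q_i(Z))\big]+4\,\E\big[N(X);\,X\in S_i\big].
\]
\end{lemma}

\begin{proof}
Write $S,q,\Omega,\delta_j,n_j$ for $S_i,q_i,\Omega_i,\delta_{ij},n_{ij}$, with $j$ ranging over $j\sim i$. We may assume $\mu(S)>0$. Let $\bar m(z)=\E[X\mid Z=z,\,X\in S]$. This is the posterior mean for the prior $\mu(\cdot\mid S)$, so it also grows at most linearly. Differentiation gives $\nabla q=q\,(\bar m-m)$.

Let $A=\{z:m(z)\notin\Omega\}$. The set $\{z:m(z)\in\partial\Omega\}$ is Lebesgue null. Indeed, $\delta_j(m(z))$ vanishes exactly where the real-analytic function $\int\delta_j(x)e^{z\cdot x-|x|^2/2}d\mu(x)$ does. If that function vanished identically, uniqueness of Laplace transforms would give $\delta_j(X)=0$ almost surely, contradicting $\mu(S)>0$. The probability to be bounded is therefore $\E[q\one_A]$, where functions of $z$ are evaluated at $Z$.

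\emph{Step 1 (integration by parts).}
Fix $x\in S$. Apply Lemma~\ref{lem:ibp} to the affine functions $0$ and $\ell_j(y)=-\delta_j(y)/\delta_j(x)$, and call the resulting field $h_x$. It vanishes on the interior of $\Omega$. Outside $\Omega$ it is an average of vectors $-n_j/\delta_j(x)$. Take $f(z)=\varphi(z-x)(1-q(z))$, whose gradient
\[
\nabla f=\varphi(z-x)\big[q\,(m-\bar m)-(1-q)(z-x)\big]
\]
is integrable. Integrating the conclusion of the lemma over $x\in S$ gives
\begin{equation}\label{eq:key}
\E\big[\one_S(X)\one_A\;q\;h_X(m)\cdot(m-\bar m)\big]\le\E\big[\one_S(X)\one_A\,(1-q)\;h_X(m)\cdot G\big].
\end{equation}
This integration is legitimate because $|h_x|\le4$ and, by Step 2, the left integrand is nonnegative.

\emph{Step 2 (the left side).}
Fix $z\in A$, and put $a_j=-\delta_j(m(z))$ and $b_j=\delta_j(\bar m(z))>0$. Let $k$ maximize $a_j/b_j$. Then $a_k>0$, and $k$ does not depend on $x$. If $l$ maximizes $\ell_j(m(z))=a_j/\delta_j(x)$, then $a_l>0$ and
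\[
\nabla\ell_l\cdot(m-\bar m)=\frac{a_l+b_l}{\delta_l(x)}
\ge\frac{b_l}{a_l}\cdot\frac{a_l}{\delta_l(x)}
\ge\frac{b_k}{a_k}\cdot\frac{a_k}{\delta_k(x)}=\frac{b_k}{\delta_k(x)} .
\]
Since $\delta_k$ is affine, $b_k=\E[\delta_k(X)\mid Z=z,\,X\in S]$. By Jensen's inequality, $b_k/\delta_k(X)$ has conditional mean at least $1$. So the left side of \eqref{eq:key} is at least $\E[q^2\one_A]$.

\emph{Step 3 (the right side).}
Let $\Gamma_x(g)=\max_j(-n_j\cdot g)/\delta_j(x)$. On $A$ we have $h_x(m)\cdot G\le1+(\Gamma_x(G)-1)_+$. The function $\Gamma_x$ is $1/\delta(x)$-Lipschitz. The set $\{\Gamma_x\le1\}=\Omega-x$ has Gaussian measure $1-N(x)=\Phi(u)$ for some $u\ge0$.

The Gaussian isoperimetric inequality~\cite{borell,st} states that the $r$-neighborhood of a set of measure $\Phi(u)$ has measure at least $\Phi(u+r)$. Thus, for $t\ge0$,
\[
\Prob(\Gamma_x(G)>1+t)\le\Phi(-u-t\delta(x))\le2\,\Phi(-u)\,\Phi(-t\delta(x)),
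\]
where the second inequality is log-concavity of $\Phi$. Integrating in $t$ gives
\[
\E(\Gamma_x(G)-1)_+\le\sqrt{2/\pi}\;N(x)/\delta(x)\le4N(x).
\]
So the right side of \eqref{eq:key} is at most $\E[q(1-q)]+4\E[N(X);X\in S]$. The lemma follows from $q=q^2+q(1-q)$.
\end{proof}

We now sum over the cells. Put
\[
p_0=\Prob(N(X)>2/5),\qquad N'=\E[N(X);\,N(X)\le2/5].
\]
Then $p_0\le\frac52(N-N')$. For every $z$,
\[
\sum_iq_i(1-q_i)\le\big(1-q_{D(z)}\big)+\sum_{i\ne D(z)}q_i
=\Big(1-\sum_iq_i\Big)+2\sum_{i\ne D(z)}q_i .
\]
The right side has expectation $p_0+2N'$. By Lemma~\ref{lem:cell},
\[
M\le p_0+2(p_0+2N')+4N'\le\tfrac{15}2(N-N')+8N'\le8N .
\]

\subsection{Two tokens}

Condition on the component of $Z$ parallel to the boundary. The normal component of the noise is still standard Gaussian and independent of $X$. It therefore suffices to treat $d=1$, with boundary $0$ and tokens $\pm$.

If $X$ is constant, then $M=0$. Otherwise $m$ is strictly increasing, negative below some $z_*\in[-\infty,\infty]$ and positive above it. By reflection we may assume $z_*\ge0$. Let $P_\pm=\Prob(Y=\pm,\ 0<Z<z_*)$, so that $M=N+P_+-P_-$.

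For $y,c\ge0$,
\[
\int_0^c(1-yz)\,\varphi(z+y)\,dz\ge\int_0^c\big(1-z(z+y)\big)\varphi(z+y)\,dz=c\,\varphi(c+y)\ge0 .
\]
Using first that $m<0$ on $(0,z_*)$, and then this inequality, we get
\[
\E[XZ;\,Y=+,\,0<Z<z_*]\le\E[\,|X|Z;\,Y=-,\,0<Z<z_*]\le P_- .
\]
Now $1\le e^{-2xz}+2xz$ and $\varphi(z-x)e^{-2xz}=\varphi(z+x)$. Hence $P_+\le\Prob(Y=+,Z<0)+2P_-$, and
\[
M\le N+\Prob(Y=+,Z<0)+P_-\le2N .
\]

For sharpness, let $X=\eta>0$ with probability $1-\eps$ and $X=-1$ otherwise. As $\eta\downarrow0$ we have $z_*\to\infty$, so $M\to1-\eps$ and $N\to(1-\eps)/2+\eps\Phi(-1)$. Letting $\eps\downarrow0$ completes the proof of (i).

\subsection{The lower bound for all samplers}

We use Stein's method~\cite{stein} under the posterior. Let $\kappa(w)=\Phi(-|w|)/\varphi(w)$. Then $0<\kappa\le\sqrt{\pi/2}$ and $(\kappa\varphi)'=-\operatorname{sgn}(w)\varphi$. For a unit vector $n$, integration by parts against $\rho\in W^{1,1}$ gives
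\[
\E\big[\operatorname{sgn}(n\cdot(X-z))\,\big|\,Z_s=z\big]
=s\,\E\Big[\kappa\Big(\frac{n\cdot(X-z)}s\Big)\,n\cdot\nabla\log\rho(X)\,\Big|\,Z_s=z\Big].
\]
Here $\nabla\log\rho=\nabla\rho/\rho$, and we used that $\nabla\rho=0$ a.e.\ on $\{\rho=0\}$. Put
\[
\tau(z)=\sqrt{\pi/8}\;s\,\E\big[\,|\nabla\log\rho(X)|_W\,\big|\,Z_s=z\big].
\]
Then $\E\tau(Z_s)^2\le\frac\pi8s^2J$, and for all $i\sim j$,
\begin{equation}\label{eq:half}
\Prob\big(n_{ij}\cdot(X-z)<0\,\big|\,Z_s=z\big)\ge\tfrac12-\tau(z).
\end{equation}

Let $i$ be a most probable token given $Z_s=z$. Put $b=\Prob(Y\ne i\mid Z_s=z)$ and $e=\Prob(Y\ne D(z)\mid Z_s=z)$. If $i=D(z)$, then $b=e$. Otherwise $\delta_{ij}(z)\le0$ for some $j\sim i$. The event in \eqref{eq:half} then forces $Y\ne i$, so $b\ge(\frac12-\tau)_+$. In both cases, since $0\le e\le1$,
\[
b\ge(\tfrac12-\tau)\,e\ge\tfrac12e-\tfrac14e^2-\tau^2\ge\tfrac14e-\tau^2 .
\]
Taking expectations proves (ii).

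\subsection{Reduction to the margin}

By \eqref{eq:nearest}, $N_s\ge\Phi(-1)T_s\ge T_s/7$. For the upper bound we adapt the standard estimate of the speed of heat flow by Fisher information (compare~\cite{ov}).

Fix $i$, and put
\[
T^{(i)}=\Prob(Y=i,\ \delta(X)\le s),\qquad J^{(i)}=\E\big[\,|\nabla\log\rho(X)|_W^2;\ Y=i\big].
\]
Let $\chi=\min\{1,\delta/s\}$ on $\Omega_i$ and $\chi=0$ elsewhere. This function is Lipschitz, and almost everywhere its gradient is $0$ or one of the vectors $n_{ij}/s$ with $j\sim i$. Put $f=\chi^2\rho$ and $u=1-\chi$. Minkowski's inequality gives
\[
\sqrt{J(f)}\le\Big(\int\big|2\nabla\chi+\chi\nabla\log\rho\big|_W^2\,\rho\Big)^{1/2}\le\frac2s\sqrt{T^{(i)}}+\sqrt{J^{(i)}} .
\]

Let $f_t$ be the convolution of $f$ with the centered Gaussian of covariance $tI$. Cauchy--Schwarz inside the convolution gives $J(f_t)\le J(f)$. The function $Q(t)=\int u^2f_t$ is continuous on $[0,\infty)$, and for $t>0$,
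\[
Q'(t)=-\int u\,\nabla u\cdot\nabla f_t\le\frac1s\int u\,|\nabla f_t|_W\le\frac1s\sqrt{Q(t)J(f)} .
\]
Also $Q(0)=\int\chi^2(1-\chi)^2\rho\le T^{(i)}/16$. Therefore
\[
\sqrt{Q(s^2)}\le\sqrt{Q(0)}+\frac s2\sqrt{J(f)}\le\frac54\sqrt{T^{(i)}}+\frac s2\sqrt{J^{(i)}} .
\]
Since $(x+y)^2\le\frac43x^2+4y^2$, we obtain $Q(s^2)\le3T^{(i)}+s^2J^{(i)}$.

Finally, $\chi=1$ on the part of $\Omega_i$ outside the tube, and $u=1$ off $\Omega_i$. So
\[
\Prob\big(Y=i,\ D(Z_s)\ne i\big)\le T^{(i)}+Q(s^2)\le4T^{(i)}+s^2J^{(i)} .
\]
Summing over $i$ proves (iii). Parts (i)--(iii) and $\pi/8<1/2$ give \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:exact}: the exact constant}\label{app:exact}

We treat three decoders together: the Euler sampler, the Bayes rule and the posterior draw. In this appendix $\widehat Y$ is the output of any one of them, and balls are closed.

To prove uniformity over schedules, it suffices to take any sequence of schedules with $s\to0$ and prove the limits along a subsequence. We therefore assume that $\sigma_k/s\to\theta_k$ for each $k$. Then $1=\theta_0\ge\dots\ge\theta_K=0$.

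\subsection{Flips from outside the tube}

By (T2), there is a constant $C_0$ with $T_r\le C_0r$ for all $r>0$.

\begin{lemma}\label{lem:tail}
There is a function $\eps(R)\to0$ as $R\to\infty$, depending only on $d$ and $K$, such that for all large $R$, all $s$ and all schedules,
\[
\Prob\big(\widehat Y\ne Y,\ \delta(X)>Rs\big)\le C_0\,s\,\eps(R).
\]
\end{lemma}

\begin{proof}
Rescale to $s=1$. The hypothesis becomes $\Prob(\delta(X)\le r)\le\lambda r$ with $\lambda=C_0s$.

\emph{Posterior draw and Bayes rule.}
Let $X'$ be a conditionally independent copy of $X$ given $Z$, and let $G'=Z-X'$. Then $(X',G')$ has the law of $(X,G)$. If $D(X')\ne D(X)$, then
\[
|G|+|G'|\ge|X-X'|\ge\max\{\delta(X),\delta(X')\}.
\]
If also $\delta(X)>R$, then either $2|G|\ge\max\{R,\delta(X)\}$ or $2|G'|\ge\max\{R,\delta(X')\}$. The total probability of these events is at most $4\lambda\E[|G|;\,2|G|\ge R]$.

When the Bayes rule errs, the true token has posterior probability at most $1/2$. The posterior draw then errs with conditional probability at least $1/2$. So twice the same bound applies to the Bayes rule.

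\emph{Euler sampler.}
Let $x\in\operatorname{supp}\mu$ and $t\ge1$, and suppose that
\begin{equation}\label{eq:growth}
\mu(B(x,r))\le e^r\mu(B(x,1))\qquad\text{for all integers }r\ge t .
\end{equation}
Let $t'\ge t$, $|z-x|\le t'$ and $\sigma\le1$. All points of $B(x,1)$ are within $2t'$ of $z$. If $|y-x|>4t'$, then $|y-z|\ge\frac34|y-x|$, and so $|y-z|^2-4t'^2\ge|y-x|^2/4$. At such $y$, the density with respect to $\mu$ of the posterior at $(z,\sigma)$ is at most $e^{-|y-x|^2/8}/\mu(B(x,1))$. Summing over unit shells and using \eqref{eq:growth},
\[
|m_\sigma(z)-x|\le4t'+\sum_{r\ge1}r\,e^{r-(r-1)^2/8}\le Ct'
\]
for an absolute constant $C\ge1$. Each step of \eqref{eq:euler} is a convex combination, so $|z_0-x|\le t$ implies $|z_K-x|\le C^Kt$.

Put $c=1/(2C^K)$, let $R\ge1/c$, and apply this with $x=X$ and $t=c\,\delta(X)$. A flip with $\delta(X)>R$ requires that $|G|>c\,\delta(X)$, or that \eqref{eq:growth} fails at an integer $r\ge c\,\delta(X)$. The first case has probability at most $(\lambda/c)\E[|G|;\,|G|>cR]$.

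For the second case, fix $r$. Markov's inequality and Fubini's theorem bound its probability by
\[
e^{-r}\int_{\{\delta\le r/c\}}\frac{\mu(B(x,r))}{\mu(B(x,1))}\,d\mu(x)
\le e^{-r}\int_{\{\delta\le r/c+r\}}\int_{B(y,r)}\frac{d\mu(x)}{\mu(B(x,1))}\,d\mu(y).
\]
The ball $B(y,r)$ is covered by at most $(5r)^d$ balls of radius $1/2$. Each of them is contained in $B(x,1)$ for every one of its points $x$, so it contributes at most $1$ to the inner integral. The second case therefore has total probability at most
\[
\lambda\,(1+1/c)\sum_{r\ge cR}r\,(5r)^de^{-r}.
\]
All the bounds obtained are $\lambda$ times a quantity that tends to $0$ as $R\to\infty$.
\end{proof}

\subsection{The local limit}

Call $x\in F$ \emph{regular} if exactly two logits are maximal at $x$. Almost every point of $F$ is regular. Indeed, if three logits agreed on a hyperplane, one would be a strict convex combination of the other two, and its cell would have empty interior.

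Fix a regular $x\in F_{ij}$ at which (T1) holds. Let $n=n_{ij}$, and let $a$ and $b$ be the traces on the sides of $\Omega_i$ and $\Omega_j$. Put
\[
\alpha(t)=a\Phi(t),\qquad\beta(t)=b\Phi(-t).
\]
When exactly one trace vanishes, set $t_*=-\infty$ if $b=0$ and $t_*=+\infty$ if $a=0$.

\begin{lemma}\label{lem:local}
Suppose $a+b>0$. For almost every $v\in\R^d$, the probabilities that the decoder outputs $i$ and $j$ from the observation $x+sv$ tend to $r(n\cdot v)$ and $1-r(n\cdot v)$. For the Euler sampler, the Bayes rule and the posterior draw, respectively,
\[
r=\one\{t>t_*\},\qquad r=\one\{\alpha>\beta\},\qquad r=\frac{\alpha}{\alpha+\beta}.
\]
\end{lemma}

\begin{proof}
Let $\nu_s=s^{-d}\mu(x+s\,\cdot)$, and let $\nu$ be its vague limit. The ratio $\mu(B(x,R))/R^d$ is bounded for small $R$ by (T1), and for the remaining $R$ because $\mu$ is finite. Hence
\begin{equation}\label{eq:poly}
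\nu_s(B(0,R))\le C_xR^d\qquad\text{for all }R,s>0 .
\end{equation}
Vague convergence therefore extends to integrands with Gaussian decay that are continuous off the hyperplane $n^\perp$. On bounded sets, the rescaled cells eventually coincide with the two half-spaces. So the rescaled noisy densities of tokens $i$ and $j$ at $v$ tend to $\alpha(n\cdot v)$ and $\beta(n\cdot v)$, and those of the other tokens tend to $0$. This settles the last two decoders.

For the Euler sampler, let $m^s_\theta$ and $m^0_\theta$ be the posterior means for the priors $\nu_s$ and $\nu$ at noise level $\theta$. Suppose $v_s\to v$ and $\theta_s\to\theta$ with $0<\theta_s\le1$. We need two facts.
\begin{enumerate}
\item[(a)] If $\theta>0$, then $m^s_{\theta_s}(v_s)\to m^0_\theta(v)$. The integrands in the numerator and denominator converge locally uniformly, and \eqref{eq:poly} controls the tails.
\item[(b)] If $\theta=0$ and $v\in\operatorname{supp}\nu$, then $m^s_{\theta_s}(v_s)\to v$. Indeed, for $\eta>0$ we eventually have $\nu_s(B(v_s,\eta/2))\ge c_\eta>0$. Then
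\[
|m^s_{\theta_s}(v_s)-v_s|\le\eta+c_\eta^{-1}\int_{|u-v_s|>\eta}|u-v_s|\,e^{-3|u-v_s|^2/8\theta_s^2}\,d\nu_s(u),
\]
and the integral tends to $0$ by \eqref{eq:poly}.
\end{enumerate}
A direct integration gives
\[
n\cdot m^0_\theta(v)=\theta\,g(n\cdot v/\theta),\qquad g(t)=\frac{aL(t)-bL(-t)}{\alpha(t)+\beta(t)} .
\]
Since $L$ is positive and strictly increasing, $g(t)$ has the sign of $t-t_*$.

Let $l$ be the last index with $\theta_l>0$. By (a), the rescaled iterates $(z_k-x)/s$ converge to limits $v_k$ for $k\le l+1$. Their normal coordinates $t_k=n\cdot v_k$ satisfy
\[
\frac{t_{k+1}}{\theta_{k+1}}=\frac{t_k}{\theta_k}+\Big(\frac{\theta_k}{\theta_{k+1}}-1\Big)\,g\Big(\frac{t_k}{\theta_k}\Big)\quad(k<l),
\qquad t_{l+1}=\theta_l\,g\Big(\frac{t_l}{\theta_l}\Big).
\]
Suppose $t_0\ne t_*$. The recursion preserves the sign of $t_k/\theta_k-t_*$, so $t_{l+1}$ is nonzero and has the sign of $t_0-t_*$. In particular $v_{l+1}\in\operatorname{supp}\nu$, including when one trace vanishes. By (b), each of the finitely many remaining iterates also tends to $v_{l+1}$. The output is therefore eventually $i$ if $t_0>t_*$, and eventually $j$ if $t_0<t_*$.
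\end{proof}

\subsection{Assembling the local limits}

This step is a form of the blow-up method~\cite{fm}. Fix $i\ne j$ and $R>0$, and let $E_s=\{Y=i,\ \widehat Y=j\}$. At a regular point $x\in F$ with unit normal $n$, define the cylinder
\[
\mathcal C_x=\{u:\ |n\cdot u|\le R,\ |u-(n\cdot u)n|\le1\}.
\]
Let $\omega$ be the volume of the unit ball of $\R^{d-1}$. For almost every $x\in F$,
\begin{equation}\label{eq:cyl}
\frac{\Prob(X\in x+s\mathcal C_x)}{\omega s^d}\to R\,(\rho^++\rho^-)(x),\qquad
\frac{\Prob(E_s,\ X\in x+s\mathcal C_x)}{\omega s^d}\to e_R(x).
\end{equation}
Here $e_R=0$ off $F_{ij}$ and where both traces vanish. At the other points,
\[
e_R(x)=a\int_0^R\!\!\int_\R\varphi(t-y)\,(1-r(t))\,dt\,dy .
\]
The first limit is (T1), and it implies the second where both traces vanish. Elsewhere, integrate over the rescaled observation $v$. Its density on the event $\{Y=i,\ X\in x+s\mathcal C_x\}$, divided by $s^d$, converges pointwise by (T1). It is also dominated by an integrable function with Gaussian decay. Lemma~\ref{lem:local} and dominated convergence give the second limit.

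Let $F'$ be a compact set of regular points. Its intersections with the facets are disjoint compact subsets of their relative interiors. So, for small $s$ and every $y$,
\[
\int_{F'}\one\{y\in x+s\mathcal C_x\}\,d\Haus(x)\le\omega s^{d-1}\,\one\{\delta(y)\le Rs\}.
\]
Put $y=X$ and take expectations over $E_s$, and then over its complement. Apply Fatou's lemma with \eqref{eq:cyl}, and let $F'$ exhaust the regular points. This gives
\begin{align*}
\liminf\ s^{-1}\Prob(E_s,\ \delta(X)\le Rs)&\ge\int_Fe_R\,d\Haus,\\
\liminf\ s^{-1}\Prob(E_s^c,\ \delta(X)\le Rs)&\ge RH-\int_Fe_R\,d\Haus .
\end{align*}
The two quantities on the left sum to $T_{Rs}/s$, whose upper limit is at most $RH$ by (T2). Hence the first of them converges to $\int_Fe_R\,d\Haus$. Let $R\to\infty$. Lemma~\ref{lem:tail} and monotone convergence give
\begin{equation}\label{eq:flux}
s^{-1}\Prob(Y=i,\ \widehat Y=j)\longrightarrow\int_{F_{ij}}\int_\R\alpha(t)\,(1-r(t))\,dt\,d\Haus .
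\end{equation}
For the reversed pair, the inner integral is $\int\beta r$.

\subsection{The constants}

If $ab=0$, both inner integrals vanish for all three decoders. Assume $a,b>0$. A threshold rule $r=\one\{t>c\}$ has
\[
\int\alpha(1-r)=aL(c),\qquad\int\beta r=bL(-c).
\]
At $c=t_*$ both equal $\Psi/2$. With \eqref{eq:flux} this proves the first claim of (i), and summing over ordered pairs gives \eqref{eq:exact}. The total variation claim follows from
\[
\Prob(\widehat Y=j)-\Prob(Y=j)=\sum_{i\ne j}\big[\Prob(Y=i,\widehat Y=j)-\Prob(Y=j,\widehat Y=i)\big]=o(s).
\]

The Bayes threshold satisfies $a\Phi(c)=b\Phi(-c)$, that is, $\Phi(c)=b/(a+b)$. Its total error is $aL(c)+bL(-c)=(a+b)\varphi(c)=\Psi_{\rm B}$. For the posterior draw, both integrals equal $\int\alpha\beta/(\alpha+\beta)=\Psi_{\rm post}/2$. This proves (ii).

For (iii), the identity $\Psi_{\rm B}=\int\min\{\alpha,\beta\}$ gives $\Psi_{\rm B}\le\Psi$ and $\Psi_{\rm post}<2\Psi_{\rm B}$. The middle inequality is the Neyman--Pearson argument. The ratio $\alpha/\beta$ is strictly increasing; let $\lambda$ be its value at $t_*$. Among functions $r:\R\to[0,1]$, the quantity
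\[
\int\alpha(1-r)+\lambda\int\beta r
\]
is minimized by $\one\{t>t_*\}$, uniquely up to null sets. Comparing with the posterior draw gives $(1+\lambda)\Psi<(1+\lambda)\Psi_{\rm post}$.

Next, $\Psi=\Psi_{\rm B}$ if and only if $\lambda=1$. Since $aL(t_*)=bL(-t_*)$, this says that $L/\Phi$ takes the same value at $t_*$ and $-t_*$. Now $L(t)/\Phi(t)$ is the mean of a normal variable with mean $t$ and variance $1$, conditioned to be positive. Its derivative is the conditional variance, so it is strictly increasing. Equality therefore holds exactly when $t_*=0$, that is, when $a=b$. In that case $\Psi=2a\varphi(0)=\sqrt{2/\pi}\,a$ and $\Psi_{\rm post}=2a\int\Phi(t)\Phi(-t)\,dt=2a/\sqrt\pi$.

Finally, by homogeneity take $a=1$, and let $b\to0$. Then $t_*\to-\infty$, with $L(t_*)\sim\varphi(t_*)/t_*^2$ and $L(-t_*)\sim|t_*|$. Hence $|t_*|\sim\sqrt{2\log(1/b)}$ and $\Psi\sim2b\sqrt{2\log(1/b)}$. Mills' ratio gives $\Psi_{\rm B}\sim b\sqrt{2\log(1/b)}$, so $\Psi/\Psi_{\rm B}\to2$. \qed

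\subsection{Densities of bounded variation have traces}\label{app:bv}

We use the trace theorem for $BV$ functions~\cite[Sections~3.7--3.8]{afp} in the following form. If $\rho\in BV(\R^d)$ and $\Sigma$ is a hyperplane with unit normal $n$, there are $\rho^\pm\in L^1(\Sigma)$ such that, as $r\downarrow0$,
\begin{gather*}
r^{-d}\int_{B(x,r)\cap\{\pm n\cdot(y-x)>0\}}|\rho(y)-\rho^\pm(x)|\,dy\to0\qquad\text{for a.e.\ }x\in\Sigma,\\
\frac1r\int_0^r\!\!\int_\Sigma|\rho(x\pm tn)-\rho^\pm(x)|\,d\Haus(x)\,dt\to0 .
\end{gather*}
The first limit gives (T1).

For (T2), let $y\in\Omega_i$ and $\delta(y)=\delta_{ij}(y)$ with $j\sim i$. The point $y-\delta(y)n_{ij}$ lies in $B(y,\delta(y))\subset\Omega_i$ and on $\{\delta_{ij}=0\}$, hence in $F_{ij}$. So $\{\delta\le r\}$ is covered by the finitely many prisms $F_{ij}+[-r,r]\,n_{ij}$. By the second limit, the sum of their masses is $rH+o(r)$. \qed

\end{document}
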